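# A short proof of the lower bounds on the *A*-criteria for augmented block designs

Claude

*Autonomous unpublished manuscript*

*Abstract*: Mukerjee (2023) bounded from below the average variances of control versus control, test versus test and control versus test comparisons in any connected augmented block design. We prove all three bounds, in the same generality, from the single fact that a variance is nonnegative. An arbitrary linear unbiased estimator is compared with an explicit combination of adjusted totals. The best estimators are never found, and no matrices are used. Changing one coefficient in the argument sharpens the control versus test bound.

*Key words*: *A*-criterion; adjusted total; covariance inequality; design-independent lower bound; *MV*-criterion.

## 1. Introduction

In the early stages of a plant breeding programme, there is often only enough seed of a new variety for a single plot. An augmented block design places such test treatments alongside replicated controls, through which different blocks can be compared. The subdesign formed by the controls is known as the primal. It is commonly judged by three *A*-criteria, namely, the average variances of control versus control (*cc*), test versus test (*tt*) and control versus test (*ct*) comparisons.

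These designs originate in the work of Federer; see Federer (1961) and Federer and Raghavarao (1975). Herzberg and Jarrett (2007) studied *A*-optimality among certain equireplicate primals, and Haines (2021) found formulae for the criteria under an arbitrary primal. Mukerjee (2023, Theorem 1) then obtained lower bounds valid for every connected primal, binary or not and equireplicate or not. That theorem is the subject of this paper.

Mukerjee's proof evaluates the criteria before bounding them. It characterizes the best linear unbiased estimators (BLUEs) by error functions, expresses their variances through the Moore-Penrose inverses of two intrablock matrices, and converts the averages into traces. Eigenvalue inequalities then bound the traces, the *ct* criterion requiring a separate matrix inequality obtained by spectral decomposition. Bailey and Mukerjee (2026) take a similar route for partially replicated designs. We know of no other proof of the theorem.

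Our proof omits the evaluation altogether. Its features are as follows.

(a) It starts from the model and uses only linearity and unbiasedness. No characterization of BLUEs, generalized inverse, trace formula or eigenvalue is needed.

(b) All three bounds come from one step, the expansion of $\operatorname{var}(X-G)\ge0$, where $X$ is an unbiased estimator and $G$ is a statistic written down in advance.

(c) The same step gives a sharper *ct* bound, which is attained by symmetric balanced incomplete block (BIB) designs.

The tools are classical. Bounding a variance through a covariance fixed by unbiasedness is the idea behind the Cramér-Rao inequality (Rao, 1973, Ch. 5). For block designs it amounts to Dirichlet's principle in the electrical network of Tjur (1991), who used that network to bound contrast variances; see also Bailey and Cameron (2013). Adjusted totals belong to standard intrablock analysis (Dey, 2010). The reduction to the primal and the two integer inequalities, $n_{ij}^2\ge n_{ij}$ and (11) below, also occur in Mukerjee's proof. Our contribution is the choice of $G$, especially in (9), where averaging over blocks removes the only awkward covariance.

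Section 2 gives the model and the criteria, and Section 3 proves the theorem. Section 4, which is not needed for that proof, contains the sharpening. Section 5 concludes.

## 2. Preliminaries

There are $b$ blocks, $v$ controls and $bs$ unreplicated test treatments. Every block has $k$ plots for controls and $s$ plots for test treatments, those in block $j$ being labelled $jw$, $w=1,\dots,s$. A plot in block $j$ receiving control $i$ has expected yield $\tau_i+\beta_j$. The yield $Z_{jw}$ of test treatment $jw$ has expectation $\rho_{jw}+\beta_j$. All effects are fixed, and the yields are uncorrelated with a common variance, which we take as the unit.

Let control $i$ occur $n_{ij}$ times in block $j$, and put $r_i=\sum_j n_{ij}$ and $n=bk$. Write $D(b,v,k)$ for the class of all connected primals. We suppose $b,v\ge2$, so that connectedness gives $n\ge b+v-1>\max(b,v)$. The degenerate cases are covered after the proof.

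The criteria $A_{cc}$, $A_{tt}(s)$ and $A_{ct}$ are the average variances of the BLUEs of, respectively,

$$\tau_i-\tau_{i^*}\ \ (i\ne i^*),\qquad \rho_{jw}-\rho_{j^*w^*}\ \ (jw\ne j^*w^*),\qquad \tau_i-\rho_{jw}.$$

Connectedness makes all of these estimable.

Throughout, $X$ denotes a linear function of the $n$ control yields, and $V(\theta)$ is the least variance of an $X$ that is unbiased for $\theta$. Since $\rho_{jw}$ enters the expectation of $Z_{jw}$ alone, unbiasedness fixes the coefficient of every test yield in a linear estimator. So the linear unbiased estimators of the three contrasts above are precisely

$$X,\qquad Z_{jw}-Z_{j^*w^*}-X,\qquad X-Z_{jw},$$

where $X$ is unbiased for $\tau_i-\tau_{i^*}$, $\beta_j-\beta_{j^*}$ and $\tau_i+\beta_j$, respectively. Each test yield adds one to the variance, $V(0)=0$, and each pair of distinct blocks carries $s^2$ pairs of test treatments. Hence

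$$A_{cc}=\frac{2}{v(v-1)}\sum_{i<i^*}V(\tau_i-\tau_{i^*}),\tag{1}$$

$$A_{tt}(s)=2+\frac{2s}{b(bs-1)}\sum_{j<j^*}V(\beta_j-\beta_{j^*}),\tag{2}$$

$$A_{ct}=1+\frac1{vb}\sum_i\sum_jV(\tau_i+\beta_j).\tag{3}$$

## 3. Adjusted totals and lower bounds on the *A*-criteria

*3.1 Adjusted totals*

Using the control yields only, let $T_i$ be the total for control $i$, $B_j$ the total for block $j$, and $\bar Y$ the grand mean. For any $X$,

$$E(X)=\sum_i\operatorname{cov}(X,T_i)\,\tau_i+\sum_j\operatorname{cov}(X,B_j)\,\beta_j.\tag{4}$$

Indeed, the coefficient of $\tau_i$ in $E(X)$ and $\operatorname{cov}(X,T_i)$ both equal the sum of the coefficients of $X$ over the plots of control $i$, and likewise for blocks. Thus the expectation of $X$ determines its covariance with any linear combination of the totals.

The adjusted totals are

$$Q_i=T_i-\sum_j n_{ij}B_j/k,\qquad P_j=B_j-\sum_i n_{ij}T_i/r_i,$$

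and they satisfy $\sum_iQ_i=\sum_jP_j=0$. Because $\operatorname{cov}(T_i,B_j)=n_{ij}$, each $Q_i$ is uncorrelated with all block totals, and hence with $\bar Y$. Similarly, each $P_j$ is uncorrelated with all control totals. Therefore

$$\operatorname{var}(Q_i)=\operatorname{cov}(Q_i,T_i)=r_i-\sum_jn_{ij}^2/k,\qquad \operatorname{var}(P_j)=\operatorname{cov}(P_j,B_j)=k-\sum_in_{ij}^2/r_i,$$

and $n_{ij}^2\ge n_{ij}$ gives

$$\operatorname{var}(Q_i)\le r_i(1-1/k),\qquad \sum_i\operatorname{var}(Q_i)\le n-b,\qquad \sum_j\operatorname{var}(P_j)\le n-v.\tag{5}$$

*3.2 Lower bounds*

Write $n=vf+h$, with $f$ and $h$ integers and $0\le h<v$, and let

$$L=\frac{(v-1)^2}{n-b},\qquad \tilde L=\frac{(b-1)^2}{n-v},\qquad H=\frac h{f+1}+\frac{v-h}f.$$

**Theorem 1** (Mukerjee, 2023). *Every primal in $D(b,v,k)$ satisfies*

(a) $A_{cc}\ge \dfrac{2L}{v-1}$,

(b) $A_{tt}(s)\ge 2\Big(1+\dfrac{s\tilde L}{bs-1}\Big)$,

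(c) $A_{ct}\ge 1+\dfrac{(k+1)H}{vk}+\dfrac{\tilde L}b-\dfrac1{bk}$.

*Proof.* For any linear function $G$ of the yields, $\operatorname{var}(X-G)\ge0$ says that

$$\operatorname{var}(X)\ge2\operatorname{cov}(X,G)-\operatorname{var}(G).\tag{6}$$

Put $\alpha=(v-1)/(n-b)$ and $\gamma=(b-1)/(n-v)$.

(a) Let $X$ be unbiased for $\tau_i-\tau_{i^*}$, and take $G=\alpha(Q_i-Q_{i^*})$. By (4), $\operatorname{cov}(X,G)=2\alpha$. As the $Q_i$ sum to zero, $\sum_{i<i^*}\operatorname{var}(Q_i-Q_{i^*})=v\sum_i\operatorname{var}(Q_i)$. Summing (6) over pairs and using (5),

$$\sum_{i<i^*}V(\tau_i-\tau_{i^*})\ge2\alpha v(v-1)-\alpha^2v(n-b)=vL.\tag{7}$$

Now (a) follows from (1).

(b) The same computation, with $X$ unbiased for $\beta_j-\beta_{j^*}$ and $G=\gamma(P_j-P_{j^*})$, gives

$$\sum_{j<j^*}V(\beta_j-\beta_{j^*})\ge2\gamma b(b-1)-\gamma^2b(n-v)=b\tilde L.\tag{8}$$

Now (b) follows from (2).

(c) Fix $i$. For each $j$, let $X_j$ be unbiased for $\tau_i+\beta_j$, and take

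$$G_j=\bar Y+Q_i/r_i+\gamma P_j.\tag{9}$$

By (4), the covariances of $X_j$ with $\bar Y$, $Q_i$ and $P_j$ are $1/n$, $1-n_{ij}/k$ and $1-n_{ij}/r_i$. Their averages over $j$ are $1/n$, $1-r_i/n$ and $1-1/b$, so that

$$\frac1b\sum_j\operatorname{cov}(X_j,G_j)=\frac1{r_i}+\frac{\tilde L}b.$$

As the $P_j$ sum to zero, so do their covariances with $\bar Y+Q_i/r_i$. Also, $\bar Y$ and $Q_i$ are uncorrelated. Hence, by (5),

$$\frac1b\sum_j\operatorname{var}(G_j)=\frac1n+\frac{\operatorname{var}(Q_i)}{r_i^2}+\frac{\gamma^2}b\sum_j\operatorname{var}(P_j)\le\frac1n+\frac{k-1}{kr_i}+\frac{\tilde L}b.$$

Averaging (6) over $j$ therefore gives

$$\frac1b\sum_jV(\tau_i+\beta_j)\ge\frac{k+1}{kr_i}+\frac{\tilde L}b-\frac1n.\tag{10}$$

Finally, the integer $r_i$ satisfies $(r_i-f)(r_i-f-1)\ge0$, that is, $1/r_i\ge(2f+1-r_i)/\{f(f+1)\}$. Since $\sum_ir_i=vf+h$,

$$\sum_i\frac1{r_i}\ge\frac{v(f+1)-h}{f(f+1)}=H.\tag{11}$$

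Averaging (10) over $i$ and using (3) and (11), we get (c). □

The proof also covers the degenerate cases. If $b=1$, read $\gamma=\tilde L=0$. If $v=1$, there are no *cc* contrasts, and part (a) is omitted.

The statistic (9) imitates the estimator of $\tau_i+\beta_j$ in a randomized complete block design, namely, the grand mean plus a control deviation plus a block deviation. In other designs it is usually biased. This does no harm, because (6) asks nothing of $E(G)$.

## 4. A sharper bound for control versus test contrasts

The coefficient $1/r_i$ in (9) reproduces Mukerjee's bound, but it is not the best choice. Optimizing it leads to the next result. Here $MV_{ct}=1+\max_{i,j}V(\tau_i+\beta_j)$ is the largest variance among the BLUEs of *ct* contrasts.

**Theorem 2.** *For $b,v\ge2$, every primal in $D(b,v,k)$ satisfies*

$$\text{(a)}\ \ A_{ct}\ge1+\frac1n+\frac{\tilde L}b+\frac{nH-2v+1}{v(n-b)},\qquad \text{(b)}\ \ MV_{ct}\ge1+\frac1n+\frac{\tilde L}b+\frac{(n-f)^2}{nf(n-b)}.$$

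*A symmetric BIB primal attains equality in* (a), *and hence is $A_{ct}$-optimal in $D(b,v,k)$.*

*Proof.* Replace (9) by $G_j=\bar Y+cQ_i+\gamma P_j$. The steps leading to (10) now give

$$\frac1b\sum_jV(\tau_i+\beta_j)\ge\frac1n+\frac{\tilde L}b+\frac{2c(n-r_i)-c^2r_i(n-b)}n.\tag{12}$$

The last term is largest at $c=(n-r_i)/\{r_i(n-b)\}$, where it equals $g(r_i)$, with

$$g(r)=\frac{(n-r)^2}{nr(n-b)}.$$

Since $\sum_ig(r_i)=(n\sum_ir_i^{-1}-2v+1)/(n-b)$, part (a) follows from (3) and (11). Part (b) follows because $g$ decreases on $(0,n]$ and some control has $r_i\le f$.

In a symmetric BIB design, $b=v$ and $r_i=k$, so that $c=\gamma=\alpha$. Any two controls occur together in $\lambda=k(k-1)/(v-1)$ blocks, and any two blocks share $\lambda$ controls. Let $\bar\tau$ and $\bar\beta$ be the mean control and block effects. As $\lambda v/k=1/\alpha$,

$$E(\bar Y)=\bar\tau+\bar\beta,\qquad E(\alpha Q_i)=\tau_i-\bar\tau,\qquad E(\alpha P_j)=\beta_j-\bar\beta.$$

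So $G_j$ is unbiased for $\tau_i+\beta_j$, and $X_j=G_j$ gives equality in (6). Equality also holds in (5) and (11), the design being binary and equireplicate. □

The bounds in Theorems 1(c) and 2(a) both result from averaging the right side of (12) over $h$ replications equal to $f+1$ and $v-h$ equal to $f$, and adding one. The latter uses the best $c$, so it is never weaker. The bound in Theorem 2(b) is in turn at least that in Theorem 2(a), because $g$ decreases.

**Example 1.** For $(b,v,k)=(7,7,3)$, Theorem 1(c) gives the lower bound 1.764. Theorem 2(a) gives $262/147\approx1.782$, which the symmetric BIB design attains. □

**Example 2.** Mukerjee (2023, Section 5) bounded $MV_{ct}$ by the right side of Theorem 1(c), and asked for sharper *MV* bounds when $bk/v$ is not an integer. For $(b,v,k)=(8,5,3)$, that bound is 1.561, whereas Theorem 2(b) gives 1.624. The guaranteed $MV_{ct}$-efficiency of the primal considered there thus rises from the reported 0.903 to about 0.94. □

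## 5. Concluding remarks

All three parts of Mukerjee's theorem follow from (6), applied with a suitable combination of totals. Beyond the replications and the block size, the structure of the primal enters only through $n_{ij}^2\ge n_{ij}$. This is why non-binary and non-equireplicate primals need no special treatment.

Identity (4) has a counterpart for any number of additive factors. It may therefore be worth seeking an analogue of (9) for augmented row-column designs, where exact variances are harder to obtain.

## References

Bailey, R.A. and Cameron, P.J. (2013). Using graphs to find the best block designs. In *Topics in Structural Graph Theory* (L.W. Beineke and R.J. Wilson, eds.). Cambridge University Press. arXiv:1111.3768.

Bailey, R.A. and Mukerjee, R. (2026). Efficient partially replicated block designs with each replication number one or two. arXiv:2603.22712.

Dey, A. (2010). *Incomplete Block Designs*. Hindustan Book Agency, New Delhi.

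Federer, W.T. (1961). Augmented designs with one-way elimination of heterogeneity. *Biometrics* 17, 447-473.

Federer, W.T. and Raghavarao, D. (1975). On augmented designs. *Biometrics* 31, 29-35.

Haines, L.M. (2021). Augmented block designs for unreplicated trials. *Journal of Agricultural, Biological and Environmental Statistics* 26, 409-427.

Herzberg, A.M. and Jarrett, R.G. (2007). A-optimal block designs with additional singly replicated treatments. *Journal of Applied Statistics* 34, 61-70.

Mukerjee, R. (2023). Efficient augmented block designs for unreplicated test treatments. arXiv:2310.18692.

Rao, C.R. (1973). *Linear Statistical Inference and Its Applications*, 2nd ed. Wiley, New York.

Tjur, T. (1991). Block designs and electrical networks. *Annals of Statistics* 19, 1010-1027.
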